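\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{Weighted Convex Clustering: A Short Proof of the Perfect Recovery Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering, also called sum-of-norms clustering, groups data by minimizing a strongly convex function. For general weights and any $p$-norm, \citet{STY} found an explicit interval of tuning parameters on which this model recovers a given partition exactly. Their proof solves an auxiliary centroid problem, extends its subgradients to a dual certificate, and verifies the optimality conditions. In this paper, we prove the same theorem, with the same hypotheses and constants, by comparing objective values. Replacing every cluster by its mean shows that the clusters are fused, and translating one cluster shows that they stay apart. The argument needs no auxiliary problem, subdifferential or certificate. Its only tools are the triangle inequality, H\"older's inequality and a one-line summation identity.
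\end{abstract}

\section{Introduction}

The aim of clustering is to divide unlabelled observations into groups of similar ones. Since the K-means objective is non-convex, the groups that it produces in practice depend on where the algorithm starts. The convex clustering model of \citet{Pelckmans}, \citet{Lindsten} and \citet{Hocking} is free of this defect. For data $A=[\ba_1,\dots,\ba_n]\in\R^{d\times n}$, weights $w_{ij}=w_{ji}\ge0$, a parameter $\gamma\ge0$ and $1\le p\le\infty$, it reads
\begin{equation}\label{eq:model}
\min_{X\in\R^{d\times n}}\; F(X):=\frac12\sum_{i=1}^n\|\bx_i-\ba_i\|^2+\gamma\sum_{i<j}w_{ij}\|\bx_i-\bx_j\|_p .
\end{equation}
We call the two sums the fidelity term and the penalty. The function $F$ is strongly convex, so it has exactly one minimizer. Two observations are grouped together when the corresponding columns of the minimizer are equal.

It is natural to ask when these groups are the intended ones. For uniform weights $w_{ij}=1$, sufficient conditions were given by \citet{Zhu} for two clusters and by \citet{Panahi} for any number of clusters. \citet[Theorem 5]{STY} sharpened these conditions and extended them to general weights. Their result is Theorem~\ref{thm:main} below.

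The contributions of this paper are as follows.
\begin{itemize}
\item[1.] We give a short, self-contained proof of both parts of that theorem. It rests on one inequality, \eqref{eq:key}, which shows that averaging over the clusters strictly lowers $F$ at every $X$ that is not already constant on each cluster.
\item[2.] As a by-product, the same inequality allows zero weights inside a cluster, which the hypotheses of the theorem exclude.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and the ideas that we borrow. Section~\ref{sec:prelim} fixes the notation. The theorem, its proof and its corollaries are in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work Based on Dual Certificates and on Averaging}\label{sec:related}

The proof of \citet{STY} develops ideas of \citet{Panahi}. It introduces a second convex problem with one variable per cluster, and uses the optimality conditions of that problem to separate its solution vectors. From the resulting subgradients it builds a correction vector for each point, and then a candidate subgradient for each pair of points. Finally, it checks that the candidates lie in the right subdifferentials and satisfy the stationarity equations of \eqref{eq:model}. This is the only proof of the full theorem that we know of. \citet{YG} follow the same plan for the network lasso, and note that their interval is narrower in the case of \eqref{eq:model}.

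For uniform weights, the clusters have been characterized through optimality conditions \citep{Chiquet,JVZ,DM24}, and \citet{SAGP} treat general convex losses. Other recovery results concern different settings: weights derived from a tree \citep{CS}, mean-square recovery with localized weights \citep{DM22}, and a non-convex angular criterion \citep{KM}.

Comparing a point with its clusterwise average is a known device. It is used to prove oracle properties for concave fusion penalties \citep{KFW,MH}, and our treatment of the fidelity term is essentially that of \citet{MH}. It also appears in the exact penalty theorem of \citet[Theorem 2]{YG}. In those arguments the penalty between different clusters is locally constant or absent. In \eqref{eq:model} it is neither, and averaging can increase it. The step that we add is the bound \eqref{eq:cross} on this increase, which turns out to give exactly the constants of \citet{STY}.

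\section{Preliminaries and Notation}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $q$ for the exponent with $1/p+1/q=1$. H\"older's inequality, with its equality case, says that
\begin{equation}\label{eq:holder}
\|\by\|_q=\max\{\langle\by,\bv\rangle \mid \|\bv\|_p\le1\}.
\end{equation}
Fix a partition $\cV=\{I_1,\dots,I_K\}$ of $\{1,\dots,n\}$ into nonempty sets, called clusters. Put $n_\alpha=|I_\alpha|$, and let $\cP_\alpha=\{(i,j)\mid i,j\in I_\alpha,\ i<j\}$ be the set of pairs inside $I_\alpha$.

\begin{definition}
A matrix $X=[\bx_1,\dots,\bx_n]$ \emph{perfectly recovers} $\cV$ if $\bx_i=\bx_j$ holds exactly when $i$ and $j$ lie in a common cluster. It \emph{perfectly recovers a non-trivial coarsening} of $\cV$ if its columns agree within each cluster but are not all equal.
\end{definition}

For any $X$, denote the cluster means and the deviations from them by
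\[
\bx^{(\alpha)}=\frac1{n_\alpha}\sum_{i\in I_\alpha}\bx_i,\qquad
\bu_i=\bx_i-\bx^{(\alpha)}=\frac1{n_\alpha}\sum_{j\in I_\alpha}(\bx_i-\bx_j)\quad(i\in I_\alpha).
\]
Multiply the last formula by a real number $b_i$, sum over $i\in I_\alpha$, and combine the terms $(i,j)$ and $(j,i)$. This gives Korkine's classical identity
\begin{equation}\label{eq:pair}
\sum_{i\in I_\alpha}b_i\bu_i=\frac1{n_\alpha}\sum_{(i,j)\in\cP_\alpha}(b_i-b_j)(\bx_i-\bx_j).
\end{equation}
For the same reason, \eqref{eq:pair} holds for vectors $b_i\in\R^d$, with the products read as inner products.

\section{Theoretical Guarantee of the Convex Clustering Model}\label{sec:theory}

\subsection{Recovery Guarantee for General Weights}

Let $\ba^{(\alpha)}$ be the mean of the data in $I_\alpha$, and let $\bc$ be the mean of all the data. For $i,j\in I_\alpha$ and $\beta\ne\alpha$, set
\begin{gather*}
w_i^{(\beta)}=\sum_{k\in I_\beta}w_{ik},\qquad
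w^{(\alpha,\beta)}=\sum_{i\in I_\alpha}w_i^{(\beta)},\\
\bar w^{(\alpha)}=\frac1{n_\alpha}\sum_{\beta\ne\alpha}w^{(\alpha,\beta)},\qquad
\mu_{ij}^{(\alpha)}=\sum_{\beta\ne\alpha}\big|w_i^{(\beta)}-w_j^{(\beta)}\big|.
\end{gather*}
To cover degenerate cases, we agree that $r/0=+\infty$ for $r>0$, that $0/0=0$, and that $\max\emptyset=0$ and $\min\emptyset=+\infty$.

\begin{theorem}[\citealp{STY}]\label{thm:main}
Suppose that $\ba^{(1)},\dots,\ba^{(K)}$ are distinct, and that $n_\alpha w_{ij}>\mu_{ij}^{(\alpha)}$ for every $\alpha$ and every $(i,j)\in\cP_\alpha$. Define
\[
\gamma_{\min}=\max_{\alpha}\max_{(i,j)\in\cP_\alpha}\frac{\|\ba_i-\ba_j\|_q}{n_\alpha w_{ij}-\mu_{ij}^{(\alpha)}},\qquad
\gamma_{\max}=\min_{\alpha<\beta}\frac{\|\ba^{(\alpha)}-\ba^{(\beta)}\|_q}{\bar w^{(\alpha)}+\bar w^{(\beta)}},
\]
and let $X$ be the minimizer of \eqref{eq:model}.
\begin{itemize}
\item[1.] If $\gamma_{\min}\le\gamma<\gamma_{\max}$, then $X$ perfectly recovers $\cV$.
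\item[2.] If $\gamma_{\min}\le\gamma<\max_\alpha\|\bc-\ba^{(\alpha)}\|_q/\bar w^{(\alpha)}$, then $X$ perfectly recovers a non-trivial coarsening of $\cV$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) \emph{Average every cluster.} Let $U=[\bu_1,\dots,\bu_n]$ and $\bar X=X-U$, so that $\bar X$ has the column $\bx^{(\alpha)}$ at each $i\in I_\alpha$. The $\bu_i$ sum to zero on each cluster. Hence $\langle\bar X,U\rangle=0$, and passing from $X$ to $\bar X$ changes the fidelity term by $\langle A,U\rangle-\frac12\|U\|^2$.

The penalty terms inside the clusters drop to zero. For those between two clusters, multiply the equation $\bx^{(\alpha)}-\bx^{(\beta)}=(\bx_i-\bx_j)-\bu_i+\bu_j$ by $w_{ij}$, sum over $i\in I_\alpha$ and $j\in I_\beta$, and then take norms:
\begin{equation}\label{eq:cross}
\begin{split}
w^{(\alpha,\beta)}\|\bx^{(\alpha)}-\bx^{(\beta)}\|_p
&-\sum_{i\in I_\alpha,\,j\in I_\beta}w_{ij}\|\bx_i-\bx_j\|_p\\
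&\le\Big\|\sum_{i\in I_\alpha}w_i^{(\beta)}\bu_i\Big\|_p+\Big\|\sum_{j\in I_\beta}w_j^{(\alpha)}\bu_j\Big\|_p .
\end{split}
\end{equation}
Adding up all these changes, we obtain
\begin{align}
&F(\bar X)-F(X)+\tfrac12\|U\|^2\notag\\
&\quad\le\sum_{\alpha}\bigg[\sum_{i\in I_\alpha}\langle\ba_i,\bu_i\rangle
+\gamma\sum_{\beta\ne\alpha}\Big\|\sum_{i\in I_\alpha}w_i^{(\beta)}\bu_i\Big\|_p
-\gamma\sum_{(i,j)\in\cP_\alpha}w_{ij}\|\bx_i-\bx_j\|_p\bigg]\notag\\
&\quad\le\sum_{\alpha}\frac1{n_\alpha}\sum_{(i,j)\in\cP_\alpha}
\Big(\|\ba_i-\ba_j\|_q+\gamma\mu_{ij}^{(\alpha)}-\gamma n_\alpha w_{ij}\Big)\|\bx_i-\bx_j\|_p .\label{eq:key}
\end{align}
The last step is \eqref{eq:pair} with $b_i=\ba_i$ followed by H\"older's inequality, and \eqref{eq:pair} with $b_i=w_i^{(\beta)}$ followed by the triangle inequality. Since $\gamma\ge\gamma_{\min}$, every coefficient in \eqref{eq:key} is nonpositive. Since $F(\bar X)\ge F(X)$, it follows that $U=0$. Thus $\bx_i=\bx^{(\alpha)}$ for all $\alpha$ and all $i\in I_\alpha$.

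\medskip
(b) \emph{Translate one cluster.} Let $t>0$ and $\|\bv\|_p\le1$, and add $t\bv$ to each $\bx_i$ with $i\in I_\alpha$. Only the distances from $I_\alpha$ to its complement change, each by at most $t$. As $F$ cannot decrease,
\[
0\le t\,n_\alpha\langle\bx^{(\alpha)}-\ba^{(\alpha)},\bv\rangle+\tfrac12t^2n_\alpha\|\bv\|^2+t\gamma\,n_\alpha\bar w^{(\alpha)}.
\]
Divide by $tn_\alpha$, let $t\downarrow0$, and use \eqref{eq:holder} to get
\begin{equation}\label{eq:drift}
\|\ba^{(\alpha)}-\bx^{(\alpha)}\|_q\le\gamma\bar w^{(\alpha)}.
\end{equation}

(1) If $\bx^{(\alpha)}=\bx^{(\beta)}$ with $\alpha\ne\beta$, then \eqref{eq:drift} gives $\|\ba^{(\alpha)}-\ba^{(\beta)}\|_q\le\gamma(\bar w^{(\alpha)}+\bar w^{(\beta)})$, contrary to $\gamma<\gamma_{\max}$. Together with (a), this proves part 1.

\medskip
(2) If all columns of $X$ are equal, then their common value is $\bc$, because on such matrices $F$ is just the fidelity term. Then \eqref{eq:drift} gives $\|\ba^{(\alpha)}-\bc\|_q\le\gamma\bar w^{(\alpha)}$ for every $\alpha$, contrary to the upper bound on $\gamma$. Together with (a), this proves part 2.
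\end{proof}

The proof explains the form of $\gamma_{\min}$. Per unit of distance between $\bx_i$ and $\bx_j$ in a cluster, averaging saves $\gamma w_{ij}$ in the penalty inside the cluster. It costs at most $\|\ba_i-\ba_j\|_q/n_\alpha$ in fidelity, and at most $\gamma\mu_{ij}^{(\alpha)}/n_\alpha$ in the penalty between clusters. The condition $\gamma\ge\gamma_{\min}$ says that the saving covers both costs. It matters that in \eqref{eq:cross} we sum before taking norms: this keeps the cancellation among the $\bu_i$, so that only the differences $w_i^{(\beta)}-w_j^{(\beta)}$ enter.

\begin{remark}
(a) \citet{STY} also assume that $w_{ij}>0$ inside the clusters. This follows from $n_\alpha w_{ij}>\mu_{ij}^{(\alpha)}\ge0$.

(b) The two proofs are related by duality. The pairwise differences in \eqref{eq:pair} correspond to those in the certificate of \citet{STY}, and \eqref{eq:drift} is the bound that they draw from the optimality conditions of the centroid problem. A certificate proof must first produce a candidate solution together with subgradients, and that is the purpose of the second problem. We start from the actual minimizer, so there is no candidate to construct or verify.

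(c) Both upper bounds on $\gamma$ have to be strict. For $d=1$, $n=K=2$, data $\pm1$ and $w_{12}=1$, they both equal $1$, and the minimizer has the entries $\pm\max\{1-\gamma,0\}$.
\end{remark}

\subsection{Recovery Guarantees for Uniform and for Sparse Weights}

As \citet{STY} observed, the theorem has the following special case.

\begin{corollary}
Let $w_{ij}=1$ for all $i\ne j$, and let the means $\ba^{(\alpha)}$ be distinct. Suppose that $\gamma\ge\|\ba_i-\ba_j\|_q/n_\alpha$ for every $\alpha$ and every $(i,j)\in\cP_\alpha$.
\begin{itemize}
\item[(i)] If $\gamma(2n-n_\alpha-n_\beta)<\|\ba^{(\alpha)}-\ba^{(\beta)}\|_q$ for all $\alpha\ne\beta$, then the minimizer perfectly recovers $\cV$.
\item[(ii)] If $\gamma(n-n_\alpha)<\|\bc-\ba^{(\alpha)}\|_q$ for some $\alpha$, then it perfectly recovers a non-trivial coarsening of $\cV$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $w_i^{(\beta)}=n_\beta$, so $\mu_{ij}^{(\alpha)}=0$ and $\bar w^{(\alpha)}=n-n_\alpha$.
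\end{proof}

Theorem~\ref{thm:main} requires a positive weight on every pair inside a cluster, which nearest-neighbor weights usually do not provide. However, \eqref{eq:key} was derived for arbitrary nonnegative weights, and the cost of one pair can be charged to a path of other pairs. This is the canonical path method for Poincar\'e inequalities \citep{DS}. Related flow conditions are used by \citet{JTM} to bound the error of the network lasso.

\begin{corollary}\label{cor:sparse}
For each $\alpha$ and each $(i,j)\in\cP_\alpha$, let $\pi_{ij}\subseteq\cP_\alpha$ be the edge set of a path joining $i$ and $j$ inside $I_\alpha$. Both parts of Theorem~\ref{thm:main} remain true if the hypotheses $n_\alpha w_{ij}>\mu_{ij}^{(\alpha)}$ and $\gamma\ge\gamma_{\min}$ are replaced by
\begin{equation}\label{eq:paths}
\sum_{(i,j)\in\cP_\alpha:\;(k,l)\in\pi_{ij}}\Big(\|\ba_i-\ba_j\|_q+\gamma\mu_{ij}^{(\alpha)}\Big)\le\gamma n_\alpha w_{kl}
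\qquad\text{for all $\alpha$ and $(k,l)\in\cP_\alpha$.}
\end{equation}
\end{corollary}

\begin{proof}
Multiply the inequality $\|\bx_i-\bx_j\|_p\le\sum_{(k,l)\in\pi_{ij}}\|\bx_k-\bx_l\|_p$ by $\|\ba_i-\ba_j\|_q+\gamma\mu_{ij}^{(\alpha)}$ and sum over $(i,j)\in\cP_\alpha$. By \eqref{eq:paths}, the result is at most $\gamma n_\alpha\sum_{(k,l)\in\cP_\alpha}w_{kl}\|\bx_k-\bx_l\|_p$. So the right-hand side of \eqref{eq:key} is nonpositive, which is all that the replaced hypotheses were used for.
\end{proof}

Paths with a single edge give back Theorem~\ref{thm:main}. In general, a pair that lies on none of the chosen paths may have weight zero.

\section{Conclusion}\label{sec:conclusion}

We have derived the perfect recovery guarantee of \citet{STY}, at full strength, from two elementary comparisons. Averaging the clusters gives the lower threshold for $\gamma$, and translating one cluster gives both upper thresholds. The averaging inequality holds for all nonnegative weights, so it also applies to sparse graphs. It would be interesting to estimate the path sums in \eqref{eq:paths} for nearest-neighbor graphs built on random data.

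\end{document}
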